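# Denoising the Gradient: Tight Variance Terms for Nonconvex Optimization with a Moving Noise Projector

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioners are often used to suppress gradient noise. Hu and Simchi-Levi (2026) prove that static-regret conversions for smooth nonconvex optimization must pay a variance term of order $\sigma\sqrt{M\beta/T}$. In their experiments, however, the learner holds a projector that annihilates all of the noise, and their lower bound does not cover such a learner. We determine what this projector is worth when the noise at each point lies in a plane that is disclosed with every query and turns at rate at most $\kappa$. For a $\beta$-smooth function with initial gap $M$ and noise variance $\sigma^2$, every randomized algorithm that makes polynomially many queries needs
$$\widetilde\Omega\Big(\frac{\sigma^2}{\varepsilon^2}+\frac{M\sigma^2}{\varepsilon^3}\min\Big\{\kappa,\frac\beta\varepsilon\Big\}\Big)$$
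stochastic gradients to find an $\varepsilon$-stationary point, even under Gaussian noise. In particular, two disclosed noisy directions can force the full $\varepsilon^{-4}$ complexity of SGD, up to logarithmic factors. We also give an algorithm whose variance term matches this bound for every $\kappa$. For fixed positive parameters, the optimal number of stochastic gradients is therefore $\widetilde\Theta(\varepsilon^{-3})$ when noise-free projected gradients are counted separately. When the noise is large or the plane turns quickly, the bounds also match for the total number of queries.

## 1 Introduction

Gradient noise is the main cost of large-scale nonconvex optimization. With exact gradients, $O(M\beta/\varepsilon^2)$ queries find an $\varepsilon$-stationary point. Noise of variance $\sigma^2$ adds a term $M\beta\sigma^2/\varepsilon^4$ (Ghadimi and Lan, 2013), which no algorithm avoids in the worst case (Arjevani et al., 2023). One motivation for preconditioning is that noise has structure, and a well-chosen matrix can filter it out.

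Hu and Simchi-Levi (2026), responding to a question of Chen and Hazan (2024), let an online learner choose such a matrix from a decision set that may change in every round. They bound the average squared gradient norm by a regret term plus $O(\sigma\sqrt{M\beta/T}+M\beta/T)$, and they show that the variance term is necessary. In their experiments, the learner mixes the identity with a projector $P$ satisfying $P\xi=0$ for every noise vector $\xi$.

The lower bound and the experiments concern different situations. In the hard instance, the noise lies on a line, but that line encodes the next secret of the construction, so the proof fails once a denoising projector is disclosed. The same is true of the oracle of Arjevani et al. (2023). This leads to the following question.

> *If every query comes with a preconditioner that removes all of the noise and discards only two directions, how much of the variance term remains?*

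In this paper, we show that the answer is set by how fast the discarded plane turns. Suppose that the projector is $\kappa$-Lipschitz in the query point, and let
$$\Gamma(\varepsilon)=\frac{\sigma^2}{\varepsilon^2}+\frac{M\sigma^2\bar\kappa}{\varepsilon^3},\qquad \bar\kappa=\min\Big\{\kappa,\frac{\beta}{\varepsilon}\Big\}.\tag{1}$$
Our main result is that $\widetilde\Omega(\Gamma(\varepsilon))$ stochastic gradients are necessary. This holds even if the noise is Gaussian with a disclosed covariance, and even if polynomially many noise-free projected gradients are available at no charge. Consequently, for large $T$, a static-regret conversion with a playable comparator and a constant number of queries per round must carry an additive term
$$\widetilde\Omega\left(\min\Big\{\sigma\sqrt{\frac{M\beta}{T}},\ \Big(\frac{\kappa M\sigma^2}{T}\Big)^{2/3}\Big\}\right).$$
Without a bound on $\kappa$, the projector can thus improve the guarantee of Hu and Simchi-Levi by at most a polylogarithmic factor.

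Conversely, we give an algorithm that uses $\widetilde O(\Gamma(\varepsilon)+M\beta/\varepsilon^2)$ stochastic gradients, together with a number of projected gradients that is polynomial and independent of $\sigma$. Neither count depends on the dimension. Hence (1) is the correct variance term for every $\kappa$.

The lower bound cannot hide anything in the direction of the noise, since that direction is public. We instead construct $2^h$ functions whose descent paths lead to $2^h$ different orthants, although at each point all of their gradients lie in one plane. Noise in this plane conceals the orthant, and the plane itself says nothing about it.

## 2 Related Work

Three lines of research bear on our results.

**Lower bounds for stationary points.** Carmon et al. (2020) proved the noiseless $\varepsilon^{-2}$ bound using chains whose links must be discovered in order. Arjevani et al. (2023) obtained $\varepsilon^{-4}$ by revealing each link with small probability. Hu and Simchi-Levi (2026) encode the links by random sign vectors. We borrow the chain structure and the sign vectors, but the mechanism that hides a link is different. Drori and Shamir (2020) give lower bounds specific to SGD. Foster et al. (2019) show that the statistical cost is $\widetilde\Theta(\sigma^2/\varepsilon^2)$ for convex objectives. To our knowledge, the earlier algorithm-independent bounds that survive disclosure of the noise plane are of order $\varepsilon^{-2}$, up to logarithms.

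**Preconditioning and structured oracles.** Jiang et al. (2024) study coordinatewise smoothness and noise bounds. Scott et al. (2025) and Vary et al. (2026) analyze how a preconditioner interacts with the noise covariance. Gladin et al. (2021) and Chayti et al. (2026) combine gradients for one part of a problem with function values for the rest. Counting two kinds of oracle calls separately is standard in such settings (Lan, 2016). Variance reduction also attains the exponent three (Fang et al., 2018), but it evaluates one sample at two points and assumes mean-squared smoothness. We use neither property.

**Stationary points in low dimension.** Vavasis (1993), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2023) beat gradient descent in fixed dimension. Zhou et al. (2026) give randomized trapping methods that use only gradients. Our selection routine shrinks a planar region in a similar spirit, using successive perturbations as in the variational principles of Ekeland (1974) and Borwein and Preiss (1987). Our objective is high-dimensional, and we reduce it to a planar problem with a dynamic program of the type introduced by Viterbi (1967).

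## 3 Notations and Paper Structure

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The entrywise product and absolute value are $\theta\odot p$ and $|p|$, and $\operatorname{clip}(s)=\min\{1,\max\{0,s\}\}$. Constants in $O(\cdot)$ are universal. A tilde hides powers of logarithms of the query budget and of dimensionless ratios of the parameters.

Section 4 defines the model. Sections 5 and 6 give the algorithm and its guarantee. Section 7 states the lower bound and its consequences, and Section 8 lists what remains open. The appendices contain the full proofs.

## 4 Problem Setup

We seek a random point $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$, where $\varepsilon^2\le M\beta/2$ throughout. A bound on the average along a trajectory gives such a point by sampling an iterate. The first two assumptions are those of Hu and Simchi-Levi.

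**Assumption 4.1.** The function $f:\mathbb R^d\to\mathbb R$ has a $\beta$-Lipschitz gradient, and the initial point satisfies $f(x_1)-\inf f\le M$.

**Assumption 4.2.** A stochastic gradient at $x$ equals $\nabla f(x)+\xi$. Conditionally on the history and on $x$, the noise satisfies $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$.

The third assumption supplies the denoising preconditioner.

**Assumption 4.3.** There are orthogonal projectors $Q(x)$ of rank two such that $\|Q(x)-Q(x')\|\le\kappa\|x-x'\|$ for all $x,x'$. With $P(x)=I-Q(x)$, the noise at $x$ satisfies $P(x)\xi=0$ almost surely.

An algorithm knows $M,\beta,\sigma,\kappa$ and may make two kinds of queries.

- A *stochastic query* at $x$ returns $P(x)$ and a fresh stochastic gradient.
- A *denoised query* at $x$ returns $P(x)$ and $P(x)\nabla f(x)$.

A denoised query involves no randomness. It can be simulated by a stochastic query, so the total number of queries is the cost when only one oracle is available.

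## 5 Algorithm

Changes of $f$ along directions in the range of $P$ can be measured without noise. The algorithm uses such directions to connect each candidate point to one reference plane. All remaining uncertainty then concerns a function of two variables.

Let
$$n_*=\min\Big\{\frac{\beta}{\kappa\varepsilon},\frac{M\beta}{\varepsilon^2}\Big\}.$$
If $n_*<80$, we run SGD. Otherwise, set $n=\lfloor n_*/20\rfloor$ and $\alpha=\varepsilon/11$, and replace $f$ by $x\mapsto(\beta/\alpha^2)f(x_1+\alpha x/\beta)$. The new function is $1$-smooth, its gap is at most $J=M\beta/\alpha^2$, and its noise variance is at most $B=\sigma^2/\alpha^2$. Its projector is $1/R$-Lipschitz, where $R=\beta/(\kappa\alpha)$. We have $4\le n\le\min\{J,R/200\}$, and the target becomes $\mathbb E\|\nabla f(\hat x)\|^2\le121$.

The algorithm works in epochs. In each epoch, the origin is placed at the current point, and $V_0$ denotes the range of $Q(0)$.

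**Shadows.** For $\|x\|\le2n$, there is a unique linear map $A(x):V_0^\perp\to V_0$ such that $Q(x)(y+A(x)y)=0$ for all $y\in V_0^\perp$. Given $\|x\|\le1.1n$, set $y=P(0)x$, $k=2n^2$, $x^{(0)}=x$, and
$$x^{(i+1)}=x^{(i)}-\frac{y+A(x^{(i)})y}{k},\qquad 0\le i<k.$$
The *shadow* and the *offset* of $x$ are
$$\Pi(x)=x^{(k)}\in V_0,\qquad g(x)=\sum_{i<k}\big\langle P(x^{(i)})\nabla f(x^{(i)}),\,x^{(i)}-x^{(i+1)}\big\rangle .$$
Both are computed with $k$ denoised queries. The offset approximates $f(x)-f(\Pi(x))$.

**Snapping.** Fix a square lattice of mesh $1/10$ in $V_0$ that contains $0$, and let $G=\sqrt{2J}+2n$. To *snap* $x$, take a lattice point $\gamma$ nearest to $\Pi(x)$, and repeat $x\leftarrow x+\gamma-\Pi(x)$ for $\lceil\log_{10}G\rceil$ steps. The resulting point carries the label $\gamma(x)=\gamma$.

**Algorithm 1: Descent through a reference plane.** Repeat the following for at most $\lfloor4J/n\rfloor+1$ epochs.

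1. Set $\mathcal T_0=\{0\}$, with $\gamma(0)=0$ and $g(0)=0$.
2. For $t=0,\dots,n-1$:
   - For each $x\in\mathcal T_t$, take an orthonormal basis $b_1,b_2$ of the range of $Q(x)$. Form the points $x\pm b_1$, $x\pm b_2$, and $x-P(x)\nabla f(x)/\|P(x)\nabla f(x)\|$, omitting the last if it is undefined.
   - Snap all these points. For each label, keep one point with the smallest offset. The kept points form $\mathcal T_{t+1}$.
3. Let $\mathcal T$ be the disjoint union of the $\mathcal T_t$. Give $x\in\mathcal T_t$ the score $c(x)=f(\gamma(x))+g(x)+t$. Using stochastic queries on $V_0$ as in Lemma B.4, select $x^*\in\mathcal T$ such that
$$c(x^*)\le c(x)+\tfrac14\|\gamma(x)-\gamma(x^*)\|\qquad\text{for all }x\in\mathcal T.\tag{2}$$
4. If $x^*$ belongs to a layer $t<n$, output it and stop. Otherwise, move the origin to $x^*$.

If the epochs run out, output the current origin.

Step 2 tries both signs of both noisy directions, so it needs no samples. The layers stay small because points with the same label can be compared through their offsets. Only Step 3 uses noisy information.

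## 6 Theoretical Guarantee

We now state the guarantee for this algorithm. Its proof is in Appendix B.

**Theorem 6.1.** Under Assumptions 4.1–4.3, the algorithm of Section 5 outputs $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. It makes
$$\widetilde O\Big(\Gamma(\varepsilon)+\frac{M\beta}{\varepsilon^2}\Big)\ \text{stochastic queries and}\quad \widetilde O\Big(\frac{M\beta}{\varepsilon^2}\,n_*^4\Big)\ \text{denoised queries.}$$

Minibatch SGD spends about $\sigma^2/\varepsilon^2$ samples on each descent step. Algorithm 1 shares one such batch among $n$ steps, which is roughly how far one can move before the noise plane has turned by a constant angle.

**Remark 6.2.** No choice of learner gives this gain in Algorithm 1 of Hu and Simchi-Levi with its prescribed stepsize $\eta$. Consider a noiseless instance that is linear with slope $s$ over a distance of order $M/s$. Their preconditioners are contractions, so the iterates move at most $\eta s$ per round. Hence a squared gradient of order $\min\{M\beta,M/(\eta T)\}$ persists for $T$ rounds, and their stepsize satisfies $M/(\eta T)\ge\sigma\sqrt{M\beta/T}$.

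**Proof sketch of Theorem 6.1.** The score of $x\in\mathcal T_t$ is within one of $f(x)+t$. If $t<n$ and $\|\nabla f(x)\|>10$, the next layer contains a point with a nearby label and a much smaller score. Thus (2) selects either a nearly stationary point or a point of the last layer. In the second case, comparison with the origin shows that $f$ has dropped by $n/4$. Enforcing (2) requires estimating $f$ on planar squares of side $\rho$ to accuracy about $\rho/\log n$. This takes $\widetilde O(B+n)$ samples at each scale, because a planar grid has logarithmic effective resistance.

## 7 Lower Bounds: A Denoising Projector Does Not Remove the Variance Term

We next show that the variance term of Theorem 6.1 is optimal.

**Theorem 7.1.** There is a universal constant $c>0$ with the following property. Consider a randomized algorithm that makes at most $N$ queries, of which at most $T$ are stochastic. Let $h=\lceil64+2\log_2((N+1)M\beta/\varepsilon^2)\rceil$. If
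$$T\le c\Big(\frac{\sigma^2}{\varepsilon^2}+\frac{M\sigma^2\bar\kappa}{h^6\varepsilon^3}\Big),$$
then some instance satisfying Assumptions 4.1–4.3 forces $\mathbb E\|\nabla f(\hat x)\|^2\ge2\varepsilon^2$. The instance has dimension $O(1+M\bar\kappa/\varepsilon)$, and its noise at $x$ has law $\mathcal N(0,\frac{\sigma^2}{2}Q(x))$.

The proof is in Appendix C. Adding unused coordinates extends the theorem to projectors $Q(x)$ of any larger rank.

Since $\Gamma(\varepsilon)$ has the order of $M\beta\sigma^2/(\varepsilon^4\max\{1,n_*\})$, the two theorems combine as follows.

**Corollary 7.2.** Let $\bar n=\max\{1,n_*\}$.

1. If $\sigma^2/\varepsilon^2\ge\bar n$, the minimax number of stochastic queries, among algorithms with polynomially many queries in total, is $\widetilde\Theta(\Gamma(\varepsilon))$.
2. If $\sigma^2/\varepsilon^2\ge\bar n^5$, the minimax total number of queries is $\widetilde\Theta(\Gamma(\varepsilon))$.

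For example, fix $M,\beta,\sigma>0$ and let $\kappa=\varepsilon^{-a}$. The first complexity is $\widetilde\Theta(\varepsilon^{-3-a})$ for all $a\in[-1,1]$. The second has the same order for all $a\in[3/5,1]$.

Finally, we return to static-regret conversions. Following Hu and Simchi-Levi, such a conversion interacts with an online learner $\mathcal A$ for $T$ rounds, makes at most $q\ge1$ queries per round, and reports iterates $x_t$. We allow it to use the disclosed projectors in any way, including in its decision sets.

**Corollary 7.3.** Suppose that a conversion guarantees
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le b_T+\alpha_T\frac{\mathscr R_T(\mathcal A,u)}{T}$$
for every learner and every instance satisfying Assumptions 4.1–4.3. Here $\mathscr R_T(\mathcal A,u)$ is the expected static regret against a comparator $u$ that the learner can play, and $b_T$ does not depend on the instance or the dimension. Then
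$$b_T=\widetilde\Omega\left(\min\Big\{M\beta,\ \sigma\sqrt{\frac{M\beta}{qT}},\ \Big(\frac{\kappa M\sigma^2}{qT}\Big)^{2/3}\Big\}\right).$$

## 8 Discussion

A preconditioner that removes all of the noise also removes the part of the gradient lying in the noisy directions. Our construction places every decision about where to go in that part. Two directions suffice, because the plane can turn to cover each new decision. A slower plane accommodates fewer decisions per unit of descent, and Theorems 6.1 and 7.1 agree on the resulting cost.

Three questions remain open. We do not know the complexity for a single moving noisy direction. For a slowly turning plane and moderate noise, our bounds match for stochastic queries but not for total queries. At fixed positive parameters, the total lies between $\widetilde\Omega(\varepsilon^{-3})$ and $\widetilde O(\varepsilon^{-18/5})$, where the upper bound is Theorem 6.1 with $\kappa$ increased to $\varepsilon^{-3/5}$. Lastly, Algorithm 1 is designed to establish a complexity bound, and we do not know whether a practical preconditioned method attains its rate.

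## A Mathematical Tools

We use three standard facts.

**Lemma A.1.** If $f$ is $1$-smooth, then $|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac12\|y-x\|^2$ and $\|\nabla f(x)\|^2\le2(f(x)-\inf f)$.

**Lemma A.2** (Chandra et al., 1996). In the square grid graph with $m$ edges per side, the effective resistance between any two vertices is $O(\log(2m))$. Equivalently, they are joined by a unit flow $(w_e)$ with $\sum_ew_e^2=O(\log(2m))$.

**Lemma A.3.** For probability measures $\mathbb P_0,\mathbb P_1$ and an event $\mathcal E$ with $\mathbb P_0(\mathcal E)\le\pi$, where $0<\pi<1$,
$$\mathbb P_1(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2}{\log(1/\pi)}.$$

The last fact follows by applying the data processing inequality to the indicator of $\mathcal E$.

## B Proofs in Section 6

We work in the normalized units of Section 5. The first lemma controls shadows and offsets.

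**Lemma B.1.** On the ball $\|x\|\le1.1n$, the shadow is well defined, the map $x\mapsto\Pi(x)-Q(0)x$ is $0.1$-Lipschitz, and $|f(x)-f(\Pi(x))-g(x)|\le\frac12$.

*Proof.* For $\|x\|\le2n$, we have $\|Q(x)-Q(0)\|\le0.01$. Let $C(x)$ and $D(x)$ be the restrictions of $Q(0)Q(x)$ to $V_0$ and $V_0^\perp$. Then $\|C-I\|\le0.01$ and $\|D\|\le0.01$. Since $Q(0)$ is injective on the range of $Q(x)$, the equation defining $A$ is equivalent to $CA+D=0$. Thus $A=-C^{-1}D$ and $\|A\|\le0.011$. The identity
$$A-A'=-C^{-1}\big(D-D'+(C-C')A'\big),$$
where primes denote values at a second point, shows that $A$ is $2/R$-Lipschitz.

By induction, $x^{(i)}=x-\frac ik y+\Delta_i$ with $\Delta_i\in V_0$ and $\|\Delta_i\|\le0.011\frac ik\|y\|$. Hence the path stays in the ball of radius $2n$, and $\Pi(x)=Q(0)x+\Delta_k$. For two starting points at distance $s$, let $e_i=\|\Delta_i-\Delta_i'\|$. Then
$$e_{i+1}\le e_i+\frac1k\Big(\frac{2.2n}{R}(s+e_i)+0.011s\Big)\le e_i+\frac{0.022s+0.011e_i}{k}.$$
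Induction gives $e_i\le0.1\,si/k$, which is the Lipschitz claim.

Each step lies in the range of $P(x^{(i)})$, so the corresponding term of $g(x)$ is the exact first-order change of $f$. By Lemma A.1, the total error is at most $\frac k2(1.011\cdot1.1n/k)^2\le\frac12$. ∎

The next lemma collects the properties of the layers.

**Lemma B.2.** Every $x\in\mathcal T_t$ satisfies $\|x\|\le1.08t$ and $\|\gamma(x)\|\le2t$. If $f(0)-\inf f\le J$, the following also hold.

- (a) $|c(x)-f(x)-t|\le1$.
- (b) If $t<n$ and $\|\nabla f(x)\|>10$, some $x'\in\mathcal T_{t+1}$ satisfies $\|\gamma(x')-\gamma(x)\|\le2$ and $c(x')<c(x)-1$.

*Proof.* A snapping step is a displacement in $V_0$. By Lemma B.1, it shrinks the residual $\|\gamma-\Pi(x)\|$ by a factor of at least ten. The initial residual is at most $\sqrt2/20$. Hence snapping moves a point by at most $0.08$ and leaves a residual of at most $0.08/G$. This gives the bound on $\|x\|$ and keeps all intermediate points in the ball of radius $1.1n$. Since $\Pi$ is $1.1$-Lipschitz, the labels of a point and of any candidate formed from it differ by at most $2$.

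By Lemma A.1, $\|\nabla f\|\le G$ on the ball of radius $2n$. Thus $|f(\gamma(x))-f(\Pi(x))|\le\frac12$. Together with Lemma B.1, this proves (a), also for the candidates that are discarded.

For (b), one of the unit steps $v$ in Algorithm 1 satisfies $\langle\nabla f(x),v\rangle\le-\|\nabla f(x)\|/\sqrt3$. After snapping, this candidate lowers $f$ by at least
$$\big(1/\sqrt3-0.08\big)\|\nabla f(x)\|-1.08^2/2>4.$$
By (a), its score is below $c(x)-4+2+1$. The point kept for its label has no larger score. ∎

We now turn to the stochastic queries. The link between effective resistance and estimation from noisy differences is classical; see Barooah and Hespanha (2007).

**Lemma B.3.** Consider a square of side $2\rho$ in $V_0$, and let $\eta,\delta\in(0,1)$. With $\widetilde O(\eta^{-2}(B+\rho+1)\log(2/\delta))$ stochastic queries, one can estimate $f$ on the square, up to an additive constant, with uniform error at most $\eta\rho$ and failure probability at most $\delta$.

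*Proof.* Divide the square into $m\times m$ cells of side $s=2\rho/m$, where $m=\lceil\sqrt{2\rho/\eta}\rceil$. By Lemma A.1, bilinear interpolation of the vertex values has error at most $s^2/4\le\eta\rho/2$. It therefore suffices to estimate $f(v)-f(v_0)$ within $\eta\rho/2$ at every vertex $v$, for a fixed vertex $v_0$.

Query a uniform point of an edge and take the inner product of the answer with the edge vector. This is an unbiased estimate of the increment of $f$ along the edge, with variance at most $s^2(B+s^2)\le s^2(B+2\rho)$. Average $b$ such estimates on every edge. Weighting the true increments by a unit flow from $v_0$ to $v$ gives $f(v)-f(v_0)$. The sampling errors are martingale differences, so the flow of Lemma A.2 gives an estimate of variance
$$O\Big(\frac{\rho^2(B+2\rho)\log(2m)}{m^2b}\Big).$$
Choose the least $b\ge1$ for which this bound is at most $\eta^2\rho^2/16$. By Chebyshev's inequality, each vertex estimate then fails with conditional probability at most $1/4$.

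Take the median of $O(\log(2m/\delta))$ repetitions, and apply Azuma's inequality and a union bound over the vertices. Each repetition uses $O(m^2b)=\widetilde O(\eta^{-2}(B+\rho+1))$ queries. ∎

**Lemma B.4.** With $\widetilde O((B+n)\log(2/\delta))$ stochastic queries, one can select $x^*\in\mathcal T$ that satisfies (2) with probability at least $1-\delta$.

*Proof.* Let $\Lambda=\lceil\log_2(40n)\rceil$, $\rho_l=2n2^{-l}$, $z_0=0$, and $c_0=c$. We maintain the invariant that every minimizer of $c_l$ over $\mathcal T$ has its label within $\rho_l$ of $z_l$. It holds for $l=0$ by Lemma B.2.

For $l<\Lambda$, apply Lemma B.3 to the square of side $2\rho_l$ centered at $z_l$, with $\eta=1/(16\Lambda)$ and failure probability $\delta/\Lambda$. Among the points whose label is within $\rho_l$ of $z_l$, let $w$ minimize the resulting estimate of $c_l$. Then $c_l(w)\le\min c_l+\rho_l/(8\Lambda)$. Set
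$$z_{l+1}=\gamma(w),\qquad c_{l+1}(x)=c_l(x)+\frac{\|\gamma(x)-z_{l+1}\|}{4\Lambda}.$$
A minimizer $x$ of $c_{l+1}$ satisfies $c_{l+1}(x)\le c_l(w)$, and hence $\|\gamma(x)-z_{l+1}\|\le\rho_l/2$. This preserves the invariant.

Since $\rho_\Lambda$ is smaller than the lattice mesh, all minimizers of $c_\Lambda$ have label $z_\Lambda$. Among the points with this label, choose $x^*$ to minimize the known quantity $g(x)+t$. Then $x^*$ minimizes $c_\Lambda$. The difference $c_\Lambda-c$ is a $\frac14$-Lipschitz function of the label, which gives (2). ∎

**Proof of Theorem 6.1.** If $n_*<80$, then $M\beta\sigma^2/\varepsilon^4=O(\Gamma(\varepsilon))$, and SGD succeeds with $O(M\beta/\varepsilon^2+M\beta\sigma^2/\varepsilon^4)$ queries (Ghadimi and Lan, 2013).

Otherwise, choose $\delta$ so that all selections succeed with probability at least $1-1/(49J^2)$. Consider an epoch on this event whose origin satisfies $f(0)-\inf f\le J$. If $x^*$ lies in a layer $t<n$, then (2) and Lemma B.2(b) imply $\|\nabla f(x^*)\|\le10$. If it lies in layer $n$, comparing it with the origin in (2) gives
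$$f(x^*)\le c(x^*)+1-n\le f(0)+\frac n2+1-n\le f(0)-\frac n4.$$
The gap condition is therefore preserved, and the second case occurs at most $4J/n$ times. So the algorithm stops at a point with gradient norm at most $10$.

On every run, the output lies within $1.1n(4J/n+1)\le6J$ of the initial point, so its gradient norm is at most $7J$. Hence $\mathbb E\|\nabla f(\hat x)\|^2\le101$.

Each layer has $O(n^2)$ labels, so an epoch makes $\widetilde O(n^5)$ denoised queries and $\widetilde O(B+n)$ stochastic queries. There are $O(J/n)$ epochs, and $JB/n=O(\Gamma(\varepsilon))$. This proves both counts. ∎

## C Proofs in Section 7

The lower bound rests on one key lemma in normalized units. Its proof uses three auxiliary lemmas, which we prove at the end.

**Lemma C.1.** There is a universal constant $C_0\ge1$ with the following property. Let $B>0$, and let $h,K,N$ be positive integers with $h\ge\max\{64,2\log_2(NK)\}$. Consider a randomized algorithm on $\mathbb R^{3+Kh}$ that makes at most $N$ queries, of which at most $KhB/2000$ are stochastic. Then there are

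- a $C_0h$-smooth function $F$ with $F(0)-\inf F\le20hK$, and
- a $C_0h^3$-Lipschitz field $Q$ of rank-two orthogonal projectors,

such that, under noise $\mathcal N(0,\frac B2Q(x))$, with probability at least $7/8$ every query satisfies $\|\nabla F(x)\|\ge1/(2h)$.

*Proof.* Steps 1 and 2 build one stage and its plane. Steps 3 and 4 join $K$ stages. Step 5 bounds what the algorithm can learn.

**Step 1: one stage.** Define the soft minimum
$$a\wedge b=\min_{\omega\in[0,1]}\{\omega a+(1-\omega)b-\omega(1-\omega)\}.$$
Its gradient is $(\omega,1-\omega)$ with $\omega=\operatorname{clip}((1+b-a)/2)$. It lies between $\min\{a,b\}-\frac14$ and $\min\{a,b\}$, and it equals $\min\{a,b\}$ when $|a-b|\ge1$.

For $j\in[h]$, let
$$a_j(s)=10j+\int_{-\infty}^s\operatorname{clip}(s'+2)\,ds'.$$
Thus $a_j(s)=10j$ for $s\le-2$, and $a_j(s)=10j+s+\frac32$ for $s\ge-1$. For $t\in\mathbb R$ and $q\in\mathbb R^h$, set
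$$\tau_0=t,\qquad\tau_j=\tau_{j-1}\wedge a_j(q_j),\qquad r(t,q)=\tau_h.$$
Clearly $r\le t$, and $r\le a_j(q_j)$ for every $j$.

**Lemma C.2.** The following hold.

- (a) The gradient of each $\tau_j$ is nonnegative and $O(h)$-Lipschitz. Its entries sum to at most one, with equality if $q_1,\dots,q_j\ge-1$.
- (b) For $0\le j\le h$, if $\tau_j<10j+9$ or $r<10j+9$, then $r=\tau_j$.
- (c) If $\partial_tr>0$, then $r\ge t-h$.

**Step 2: one plane for all sign patterns.** Let $e_0,e_1,\dots,e_h$ be the coordinate vectors of $(t,p)\in\mathbb R^{1+h}$. Put $\bar\tau_j(t,p)=\tau_j(t,|p|)$ and $\bar r=\bar\tau_h$.

If $\bar r>10j+\frac72$, then $|p_1|,\dots,|p_j|>2$. Wherever the latter inequalities hold, $\bar\tau_j$ is differentiable and its gradient has $\ell_1$ norm one. There we define $u_j=\nabla\bar\tau_j/\|\nabla\bar\tau_j\|$, and we set $u_0=e_0$ everywhere. The vectors $u_{j-1}$ and $e_j$ are orthonormal, and $u_j=\lambda u_{j-1}+\mu e_j$ for some $\lambda,\mu$. Write $u_j^\perp=-\mu u_{j-1}+\lambda e_j$.

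Define the *level* of $(t,p)$ as the index $j\in[h]$ with $10j-2\le\bar r<10j+8$. Values of $\bar r$ below all these intervals have level $1$, and values above them have level $h$. A point of level $j$ is *turning* if $j<h$ and $\bar r\ge10j+6$. With $\varphi=\frac\pi4(\bar r-10j-6)$, set
$$V(t,p)=\begin{cases}\operatorname{span}\big(u_j,\ \cos\varphi\,u_j^\perp+\sin\varphi\,e_{j+1}\big)&\text{at turning points},\\ \operatorname{span}(u_{j-1},e_j)&\text{elsewhere}.\end{cases}$$

**Lemma C.3.** The projector onto $V(t,p)$ is $O(h^{3/2})$-Lipschitz. For every $\theta\in\{-1,1\}^h$, the gradient of $(t,p)\mapsto r(t,\theta\odot p)$ lies in $V(t,p)$.

**Step 3: the objective.** Write $x=(p^0,p^1,\dots,p^K)$, with $p^0\in\mathbb R^3$ and $p^i\in\mathbb R^h$ for $i\ge1$. Fix $\theta^1,\dots,\theta^K\in\{-1,1\}^h$, and let $q^i=\theta^i\odot p^i$. Define
$$t_1=22h,\qquad t_{i+1}=3\,(q^i_1\wedge q^i_2\wedge\cdots\wedge q^i_h),$$
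with soft minima taken from left to right. We say that $x$ *opens stage $i$* if every entry of $q^i$ is positive. If it does not, then $t_{i+1}\le0$.

Define $S$ and $H$ by $S(0)=H(0)=0$ and
$$S'(s)=\min\{\operatorname{clip}(s-4),\operatorname{clip}(20h+1-s)\},\qquad H'(s)=\max\{-1,\min\{s,1\}\}.$$
The objective is
$$F(x)=\frac1{2h}\sum_{i=1}^K\sum_{j=1}^hH(p^i_j)-\sum_{i=1}^K\Psi_i(x),\qquad\Psi_i(x)=S\big(r(t_i,q^i)\big).$$

**Lemma C.4.** The function $F$ is $O(h)$-smooth, and $F(0)-\inf F\le20hK$. If $x$ does not open stage $K$, then $\|\nabla F(x)\|\ge1/(2h)$.

**Step 4: the projector.** The noise will follow the last active stage. Let $d_1,d_2,d_3$ be the coordinate vectors of $p^0$, and let $Q_*$ project onto $\operatorname{span}(d_1,d_2)$.

Let $L_i(x):\mathbb R^{1+h}\to\mathbb R^{3+Kh}$ send $e_1,\dots,e_h$ to the coordinate vectors of $p^i$. It sends $e_0$ to $\nabla t_i(x)$ if $i\ge2$, and to $d_3$ if $i=1$. For $i\ge2$, the argument of Lemma C.2(a) shows that $\nabla t_i$ is $O(h)$-Lipschitz with $\ell_1$ norm $3$. This vector is supported on block $i-1$. So $L_i$ has orthogonal columns, with norms between $h^{-1/2}$ and $3$. Set
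$$m_i=\max\{0,t_{i+1},\dots,t_K\},\qquad s_i=\min\{t_i,\ 22h(1-m_i)\}.$$
Define a projector $Q_i(x)$ in three cases.

- If $s_i\le1$, then $Q_i=Q_*$.
- If $s_i\ge2$, then $Q_i$ projects onto $L_iV(s_i,p^i)$.
- If $1\le s_i\le2$, let $\psi=\frac\pi2(s_i-1)$. Then $Q_i$ projects onto the span of the orthonormal vectors $\cos\psi\,d_1+\sin\psi\,L_ie_0/\|L_ie_0\|$ and $\cos\psi\,d_2+\sin\psi\,L_ie_1$.

The cases agree on their boundaries, because $V(2,p)=\operatorname{span}(e_0,e_1)$. The function $s_i$ is $O(h)$-Lipschitz, so the projector onto $V(s_i,p^i)$ is $O(h^{5/2})$-Lipschitz. The map $L_i$ is $O(h)$-Lipschitz, and its singular values lie in $[h^{-1/2},3]$. Hence $Q_i$ is $O(h^3)$-Lipschitz.

If $s_l>1$, then every $i<l$ has $m_i>1$ and $s_i<0$. Thus at most one $Q_i$ differs from $Q_*$ at any point, and
$$Q=Q_*+\sum_{i=1}^K(Q_i-Q_*)$$
is a rank-two projector. A difference $Q(x)-Q(x')$ involves at most two summands, so $Q$ is $O(h^3)$-Lipschitz.

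We next describe what the oracle shows before stage $i$ is opened. Let $Q^{(i)}$ be the projector obtained when $t_{i+1},\dots,t_K$ are replaced by zero. Put
$$G^{(i)}=\nabla\Big(F+\sum_{l\ge i}\Psi_l\Big),\qquad D^{(i)}=-\nabla\Psi_i.$$
These objects have four properties.

1. $Q^{(i)}$ and $G^{(i)}$ depend on the signs only through $\theta^1,\dots,\theta^{i-1}$.
2. If $x$ opens no stage $l\ge i$, then $Q(x)=Q^{(i)}(x)$ and $\nabla F(x)=G^{(i)}(x)+D^{(i)}(x)$.
3. If $i\ge2$ and $x$ does not open stage $i-1$, then $D^{(i)}(x)=0$.
4. For every $x$, the vector $D^{(i)}(x)$ lies in the range of $Q^{(i)}(x)$ and has norm at most $3$.

Property 1 holds because $V$ does not depend on any signs. Properties 2 and 3 hold because $t_l\le0$ implies $\nabla\Psi_l=0$ and $Q_l=Q_*$, and because such a $t_l$ does not affect any of the maxima $m_1,\dots,m_K$.

For Property 4, let $\Phi(t,p)=S(r(t,\theta^i\odot p))$. By Lemma C.2(c), $\partial_t\Phi=0$ for $t\ge21h+1$. In the definition of $Q^{(i)}$ we have $s_i=\min\{t_i,22h\}$. Therefore
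$$-D^{(i)}=L_i\nabla\Phi(t_i,p^i)=L_i\nabla\Phi(s_i,p^i),$$
where the case $i=1$ uses $\partial_t\Phi(22h,p)=0$. This vector has norm at most $3$, and it lies in $L_iV(s_i,p^i)$ by Lemma C.3. If it is nonzero, then $s_i>4$, so this plane is the range of $Q^{(i)}$.

**Step 5: the cost of opening the stages.** Draw all signs independently and uniformly. Let $\nu_i$ be the index of the first query that opens some stage $l\ge i$, with $\nu_i=\infty$ if there is none. Set $\nu_0=1$. Let $Z_i$ count the stochastic queries with index in $[\nu_{i-1},\nu_i)$. These intervals are disjoint. Put $b=\lfloor hB/1000\rfloor$ and
$$\mathcal E_i=\{\nu_i\le N,\ Z_i\le b\}.$$
We claim that $\mathbb P(\mathcal E_i)\le1/16$.

Fix $i$, and consider two auxiliary interactions. In interaction 0, all queries are answered as if the projector were $Q^{(i)}$ and the gradient were $G^{(i)}$. Interaction 1 is the same, except that $D^{(i)}$ is added to the first $b$ stochastic answers with index at least $\nu_{i-1}$. Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of the signs, the algorithm's seed, and the transcript.

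Couple the real interaction with interaction 1 by using the same signs, seed, and standard Gaussian vectors. On $\mathcal E_i$, Properties 2–4 show that all answers before query $\nu_i$ agree. Hence $\mathbb P(\mathcal E_i)\le\mathbb P_1(\nu_i\le N)$.

By Property 1, the queries in interaction 0 are independent of $\theta^i,\dots,\theta^K$. A fixed point opens a given stage with probability at most $2^{-h}$. Thus
$$\mathbb P_0(\nu_i\le N)\le NK2^{-h}\le2^{-h/2}.$$

Given the signs and the past, the two auxiliary interactions return the same projector and the same denoised answer. By Property 4, a modified stochastic answer shifts a Gaussian within its support by at most $3$, which contributes at most $9/B$ to the divergence. The chain rule gives $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le9b/B\le0.009h$. By Lemma A.3 and $h\ge64$,
$$\mathbb P(\mathcal E_i)\le\frac{0.009h+\log2}{(h/2)\log2}\le\frac1{16}.$$

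Finally, $\sum_iZ_i\le KhB/2000$, so at least half of the $Z_i$ are at most $b$. If $\nu_K\le N$, then at least $K/2$ of the events $\mathcal E_i$ occur. By Markov's inequality, this has probability at most $1/8$. We fix signs for which the same bound holds conditionally, and apply Lemma C.4. ∎

We can now rescale the construction.

**Proof of Theorem 7.1.** We first treat $T\le\sigma^2/(32\varepsilon^2)$ by the usual two-point argument. On $\mathbb R^2$, start at zero, take $Q=I$, and let $f_\pm(z,z')=\frac\beta2z^2\pm2\varepsilon z$. Both gaps equal $2\varepsilon^2/\beta\le M$. Under the stated Gaussian noise, the two transcripts have divergence at most $16T\varepsilon^2/\sigma^2\le\frac12$, and hence total variation distance at most $\frac12$. Since $\|\nabla f_+\|^2+\|\nabla f_-\|^2\ge8\varepsilon^2$ everywhere, one of the two instances has $\mathbb E\|\nabla f(\hat x)\|^2\ge2\varepsilon^2$. This settles the case $\kappa=0$.

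For $\kappa>0$, set
$$\alpha=4h\varepsilon,\qquad\ell=\frac{4C_0h^3}{\bar\kappa},\qquad B=\frac{\sigma^2}{\alpha^2},\qquad K=\Big\lfloor\frac{M\bar\kappa}{320C_0h^5\varepsilon}\Big\rfloor.$$
If $K=0$, the bound on $T$ in the theorem is $O(c\sigma^2/\varepsilon^2)$, and the first case applies for small $c$.

Suppose that $K\ge1$. Treat the output as one more denoised query. Since $K\le M\beta/\varepsilon^2$, our choice of $h$ meets the requirement of Lemma C.1 with $N+1$ queries. Take $f(x)=\alpha\ell F(x/\ell)$, with projector $Q(x/\ell)$ and noise multiplied by $\alpha$. The smoothness constant is at most $C_0h\alpha/\ell\le\beta$, the turning rate is at most $C_0h^3/\ell\le\kappa$, the gap is at most $20hK\alpha\ell\le M$, and the variance is $\sigma^2$.

If $T\le KhB/2000$, Lemma C.1 gives $\mathbb E\|\nabla f(\hat x)\|^2\ge\frac78(2\varepsilon)^2$. Since $KhB=\Omega(M\sigma^2\bar\kappa/(h^6\varepsilon^3))$, one of the two cases applies when $c$ is small enough. ∎

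**Proof of Corollary 7.3.** Run the conversion with the learner that always plays $u$, and output a uniformly chosen reported iterate. The regret is zero, so this algorithm makes at most $qT$ queries and satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le b_T$.

Let $\varepsilon_0^2$ be the minimum in the statement, which we may assume is positive. Put $h_0=\log(e\,qTM\beta/\varepsilon_0^2)$ and $\varepsilon^2=c'\varepsilon_0^2/h_0^4$. The parameter $h$ of Theorem 7.1, with $N=qT$, is $O(h_0+\log(1/c'))$. For a small universal $c'$, we therefore have $qT\le cM\sigma^2\bar\kappa/(h^6\varepsilon^3)$. The theorem gives $b_T\ge2\varepsilon^2$. ∎

It remains to prove the auxiliary lemmas.

**Proof of Lemma C.2.** For (a), we have
$$\nabla\tau_j=\omega_j\nabla\tau_{j-1}+(1-\omega_j)a_j'(q_j)e_j,\qquad\omega_j=\operatorname{clip}\Big(\frac{1+a_j(q_j)-\tau_{j-1}}2\Big).$$
The claims about signs and sums follow by induction. In particular, $\tau_j$ and $\omega_j$ are $1$-Lipschitz. Each step of the recursion therefore increases the Lipschitz constant of the gradient by $O(1)$.

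For (b), call step $l$ *idle* if $\tau_{l-1}\le a_l(q_l)-1$, in which case $\tau_l=\tau_{l-1}$. If $\tau_j<10j+9$, all later steps are idle. If step $l$ is not idle, monotonicity gives $\tau_l\ge(10l-1)\wedge(10l)=10l-1$. Applying this to the last step that is not idle shows that $r<10j+9$ also forces all steps after $j$ to be idle.

For (c), we have $\partial_tr=\prod_j\omega_j$. If this is positive, then $a_j(q_j)>\tau_{j-1}-1$ for every $j$. Hence $\tau_j\ge\tau_{j-1}\wedge(\tau_{j-1}-1)=\tau_{j-1}-1$ for every $j$. ∎

**Proof of Lemma C.3.** Where $u_j$ is defined, $\|\nabla\bar\tau_j\|\ge(h+1)^{-1/2}$. By Lemma C.2(a), the vectors $u_j$ and $u_j^\perp$ are locally $O(h^{3/2})$-Lipschitz there. The function $\bar r$ is $1$-Lipschitz. So each formula for $V$ uses an orthonormal pair that is locally $O(h^{3/2})$-Lipschitz on a neighborhood of the closure of its region. The formulas give the same plane at $\bar r=10j+6$ and at $\bar r=10j+8$. Restricting to line segments gives the global Lipschitz bound.

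Now fix $\theta$ and a point $(t,p)$ of level $j$. Write $r_\theta(t,p)=r(t,\theta\odot p)$. Let $l$ be the first index with $\theta_lp_l\le2$, or $l=h+1$ if there is none. Near the point, the first $l-1$ steps of the recursions for $r_\theta$ and $\bar r$ coincide.

Suppose first that $l>j$. If $j<h$, then $\bar r<10j+8$, and two applications of Lemma C.2(b) give $r_\theta=\bar\tau_j$ nearby. If $j=h$, this identity is immediate. The gradient is then parallel to $u_j$, which lies in $V$ under either formula.

Suppose next that $l\le j$. Since $a_l(\theta_lp_l)\le10l+\frac72$, Lemma C.2(b) gives
$$r_\theta=\bar\tau_{l-1}\wedge a_l(\theta_lp_l)$$
nearby. There are two subcases.

- If $\bar r\ge10l+6$, then $|p_l|>2$, so $\theta_lp_l<-2$. The second argument is locally equal to $10l$, while the first is at least $\bar r$. Thus $r_\theta$ is locally constant.
- If $\bar r<10l+6$, then $l=j$ and the point is not turning. The gradient lies in $\operatorname{span}(u_{j-1},e_j)=V$. ∎

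**Proof of Lemma C.4.** The functions $S$, $r$, and $t_i$ have gradients that are $O(1)$ in norm and $O(h)$-Lipschitz. Hence each $\Psi_i$ is $O(h)$-smooth. Every block occurs in at most two of the $\Psi_i$, so $F$ is $O(h)$-smooth. The gap bound follows from $H\ge0$, $H(0)=0$, and $0\le S\le20h$.

Suppose that $x$ does not open stage $K$, so that $t_{K+1}\le0$. Let $i$ be the first index with $t_{i+1}<21h$. Then $t_i\ge21h$ and $\min_jq^i_j<7h+h/4$. We differentiate with respect to $q^i$, which differs from $p^i$ only by signs. The function $H$ is even, and every $\Psi_l$ is nondecreasing in each $q^i_j$.

If some $q^i_j\le-1$, then $\partial F/\partial q^i_j\le-1/(2h)$, as required. Otherwise,
$$r(t_i,q^i)\le10h+7h+\frac h4+\frac32<20h.$$
Lemma C.2(c) then gives $\partial_tr=0$, and Lemma C.2(a) gives $\sum_j\partial r/\partial q^i_j=1$. Moreover, $r\ge9$, since otherwise Lemma C.2(b) would give $r=t_i$. Thus $S'(r)=1$, and
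$$\sum_{j=1}^h\frac{\partial F}{\partial q^i_j}\le\frac12-1=-\frac12.$$
One of these $h$ partial derivatives is at most $-1/(2h)$. ∎
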